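\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\bp{\mathbf{p}}
\def\R{\mathbb{R}}
\def\Ball{\mathbb{B}}
\def\calE{\mathcal{E}}
\def\calN{\mathcal{N}}

\title{\LARGE \bf
A necessary and sufficient condition for practical rejection of unmatched disturbances in underactuated mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when an underactuated mechanical system can be held arbitrarily close to a desired configuration against every bounded force disturbance, including forces on the passive joints. The model is known, the state is measured and the input is unconstrained, but no bound on the disturbance is given. The problem is solvable if and only if there are arbitrarily small regions within which the system, stripped of all external forces except the input, can be steered from any state arbitrarily close to rest at the target. This condition reduces to a linear matrix inequality for generic mass matrices, and to a sign test for analytic systems with two degrees of freedom. It holds for an upright point-mass pendulum on a cart with any number of links. For single-input systems that satisfy the inequality and a rank condition, a small error $\epsilon$ under disturbances of size $D\geq1$ costs a force of order exactly $D/\epsilon^2$.
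\end{abstract}

\section{Introduction}

Energy shaping is a standard way of stabilising an underactuated mechanical system \cite{Ortega2002,Acosta2005}. A persistent external force displaces the stabilised equilibrium, and several outer loops have been designed to remove this error. Fully actuated systems were treated in \cite{Romero2013}. For underactuated systems, constant matched disturbances were rejected in \cite{Donaire2017} under two structural assumptions, which Ferguson, Donaire, Ortega and Middleton \cite{Ferguson2017} then removed. Later work covers state-dependent and dynamically generated matched disturbances \cite{Ferguson2017b,Harandi2026} and, for a class of systems, constant unmatched ones \cite{Franco2024}.

These schemes aim to bring the plant to an equilibrium. No such scheme can remove the error caused by a load on a passive joint, since the desired configuration is then not an equilibrium for any input. One can still ask for an arbitrarily small error, as in almost disturbance decoupling \cite{Willems1981,Marino1989}. For the whole configuration of a linear underactuated system, even this is impossible.

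A nonlinear mechanism can also act on its passive joints through centrifugal forces. This is the basis of vibrational control \cite{Bullo2002,BulloLewis}. The closest works are those of Bressan and Rampazzo \cite{BressanRampazzo}, who give sufficient conditions for stabilisation by moving constraints when the forces are known, and \cite{BressanWang,Barbero}, which study approximate motion planning. The robustness of linear vibrational systems is analysed in \cite{Cheng2018}. To our knowledge, it has not been determined when unknown disturbances of unknown size can be rejected in this way.

In this paper, we answer that question for a known model with full state measurement and unconstrained inputs. Proposition \ref{propMain} gives a necessary and sufficient condition, which involves only the mass and input matrices. Proposition \ref{propTest} turns it into a linear matrix inequality that is always necessary and generically sufficient, and Proposition \ref{propTwo} decides all analytic systems with two degrees of freedom. Proposition \ref{propCost} gives the order of the required force for generic single-input systems that pass the test. Under an exact controllability hypothesis, Proposition \ref{propInt} combines our controller with that of \cite{Ferguson2017}, so that constant matched disturbances are still rejected exactly. The assumptions removed in \cite{Ferguson2017} turn out to be more than technical: the problem is solvable only if they fail.

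\noindent {\bf Notation.} The Euclidean norm is $|\cdot|$, and $\Ball_r$ is the open ball of radius $r$ about $0\in\R^n$. Gradients $\nabla$ are column vectors, and $\partial F$ is the Jacobian of $F$. Arguments of symmetric bilinear maps are written in square brackets. The symbols $c,c_1,c_2,\dots$ denote positive constants.

\section{Problem Formulation}

We consider mechanical systems of the form
\begin{equation}\label{plant}
\begin{split}
\dot q&=M^{-1}(q)\bp,\\
\dot\bp&=-\tfrac12\nabla_q(\bp^\top M^{-1}\bp)-\nabla V(q)+G(q)u+w,
\end{split}
\end{equation}
where $q$ lies in an open set $\mathcal{Q}\subset\R^n$, $\bp\in\R^n$, $u\in\R^m$, $m\geq1$ and $s=n-m\geq1$. The mass matrix $M>0$, the potential $V$, the full-rank input matrix $G$ and its full-rank left annihilator $G^\perp(q)\in\R^{s\times n}$ are smooth. The desired configuration is $q=0$, where we assume $G^\perp\nabla V=0$.

A \emph{region} is an open set $\calE$ with $0\in\calE\subset\mathcal{Q}$. A \emph{disturbance} is a function $w(t,q,\bp)\in\R^n$ that is bounded on $[0,\infty)\times\calE\times\R^n$, measurable in $t$, and locally Lipschitz in the state uniformly in $t$. A \emph{controller} is any causal state feedback, possibly dynamic, time-varying or switched. It may use $M$, $V$ and $G$, but is told nothing about $w$.

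A controller \emph{rejects disturbances on $\calE$ with accuracy $\epsilon$} if, for every disturbance and every initial state in $\calE\times\R^n$:
\begin{itemize}
\item[O.1.] The solution remains in a compact subset of $\calE\times\R^n$ for all $t\geq0$, and $u$ is bounded.
\item[O.2.] $|q(t)|\leq\epsilon$ for all sufficiently large $t$.
\end{itemize}
The rejection problem is \emph{solvable} if every neighbourhood of $0$ contains a region on which, for each $\epsilon>0$, some controller achieves this. Thus both the largest excursion and the final error are prescribed independently of the size of $w$. The velocity is not required to vanish.

\section{Previous Work}\label{secPrev}

For $w=0$, an energy-shaping feedback makes \eqref{plant} passive with storage $H_d=\frac12\bp^\top M_d^{-1}\bp+V_d$ and output $y=G^\top M_d^{-1}\bp$. Here $H_d$ has a strict minimum, equal to zero, at the origin. Disturbances $w=-Gd$ with constant $d$ were rejected in \cite{Donaire2017} under the assumptions:
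\begin{itemize}
\item[P.1.] $G$ and $M_d$ are constant.
\item[P.2.] $G^\perp\nabla_q(\bp^\top M^{-1}\bp)=0$.
\end{itemize}

The integral controller of \cite{Ferguson2017} needs neither. In suitable coordinates, its state $z\in\R^m$ obeys
\begin{equation}\label{zdyn}
\dot z=(J_{c_1}-R_{c_1})(y+K_Iz)+(G^\top G)^{-1}G^\top w,
\end{equation}
and $u$ is a smooth function of $(q,\bp,z)$. The gains $K_I,R_{c_1},R_{c_2}$ are positive definite and $J_{c_1}$ is skew-symmetric. For $w=-Gd$, put $\tilde z=z-K_I^{-1}(J_{c_1}-R_{c_1})^{-1}d$. Then $\mathcal{W}=H_d+\frac12\tilde z^\top K_I\tilde z$ satisfies
\begin{equation}\label{Wdot}
\dot{\mathcal{W}}=-y^\top R_{c_2}y-(y+K_I\tilde z)^\top R_{c_1}(y+K_I\tilde z),
\end{equation}
and the plant follows the undisturbed dynamics when $y$ and $\tilde z$ vanish \cite[Proposition 2, Corollary 1]{Ferguson2017}. The output is \emph{detectable} if undisturbed solutions that stay near the origin with $y\equiv0$ converge to it. In that case, LaSalle's principle gives $(q,\bp,\tilde z)\to0$ whenever $(q,\bp)$ stays in a small enough neighbourhood of the origin.

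\section{Unmatched Disturbance Rejection for Underactuated Mechanical Systems}

In this section we first separate the actuated and unactuated momenta. We then construct a control law from fast open-loop motions and show that it exists whenever the problem is solvable. Algebraic tests, the control effort and the addition of integral action follow.

\subsection{Momentum transformation}

As in \cite{Ferguson2017}, let $p=\operatorname{col}(p_1,p_2)=T\bp$, where $T=\operatorname{col}((G^\top G)^{-1}G^\top,G^\perp)$. Then \eqref{plant} becomes
\begin{equation}\label{mecp}
\begin{split}
\dot q&=Y(q)p_1+Z(q)p_2,\\
\dot p_1&=Q_1(q)[p,p]+u+f_1,\\
\dot p_2&=Q_2(q)[p,p]+f_2,
\end{split}
\end{equation}
with $[Y\ Z]=M^{-1}T^{-1}$, $Y=M^{-1}G$, $f=T(w-\nabla V)$ and
\begin{equation}\label{Qdef}
Q[p,p]=\dot T\bp-\tfrac12T\nabla_q(\bp^\top M^{-1}\bp).
\end{equation}
We write $Y_0=Y(0)$ and $Z_0=Z(0)$. The force that actuated motion exerts on the unactuated momentum is
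\begin{equation}
B(q)[a,a]=Q_2(q)[(a,0),(a,0)],\qquad a\in\R^m.
\end{equation}
It extends to a linear map $\Sigma\mapsto B(q)\Sigma\in\R^s$ on symmetric $m\times m$ matrices by $B(aa^\top)=B[a,a]$.

The \emph{free system} is \eqref{mecp} with $f=0$. A \emph{manoeuvre} is a bounded measurable input on an interval of finite positive length. A state is \emph{steered within} $\calE$ to a set if some manoeuvre takes the free system there with $q(t)\in\calE$ throughout. We call $\calE$ a \emph{stopping region} if every state in $\calE\times\R^n$ can be steered within $\calE$ into every neighbourhood of $(q,p)=0$.

\subsection{Control law and solvability}

To \emph{play} a manoeuvre $v$ at speed $\lambda>0$ is to apply $u(t)=\lambda^2v(\lambda t)$. In the time $\lambda t$, the \emph{scaled state} $(q,p/\lambda)$ then obeys \eqref{mecp} with input $v$ and force $f/\lambda^2$. This scaling is a familiar tool in controllability theory \cite{Coron2007}. Building sampled feedback from open-loop controls \cite{Clarke1997}, and switching to a new controller on failure \cite{FuBarmish}, are also established ideas.

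\begin{lemma}\label{lemTable}
Let $\mathcal{K}\subset\calE\times\R^n$ be compact, and suppose that each of its points can be steered within $\calE$ into an open set $\mathcal{O}$. Then there are a compact set $\mathcal{C}\subset\calE\times\R^n$, an assignment of one of finitely many manoeuvres to each point of $\mathcal{K}$, and numbers $\lambda_D$ for $D>0$, with the following property. If $|w|\leq D$, $\lambda\geq\lambda_D$ and the scaled state is in $\mathcal{K}$, then playing the assigned manoeuvre at speed $\lambda$ keeps the scaled state in the interior of $\mathcal{C}$ and takes it into $\mathcal{O}$.
\end{lemma}

\begin{IEEEproof}
For $x\in\mathcal{K}$, choose a manoeuvre and a compact neighbourhood $\mathcal{C}_x\subset\calE\times\R^n$ of its trajectory. By Gronwall's inequality, the same manoeuvre stays in the interior of $\mathcal{C}_x$ and ends in $\mathcal{O}$ for all initial states near $x$ and all forces below some $\gamma_x>0$. Take a finite subcover of $\mathcal{K}$, and let $\mathcal{C}$ be the union of the corresponding sets $\mathcal{C}_x$. While the scaled state is in $\mathcal{C}$, we have $|f|/\lambda^2\leq c(D+1)/\lambda^2$. For large $\lambda$ this is below each selected $\gamma_x$.
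\end{IEEEproof}

We call one such play a \emph{burst}. It \emph{fails} if the scaled state reaches the boundary of $\mathcal{C}$, in which case it is stopped at once, or if it ends outside $\mathcal{O}$. Whatever the disturbance, a burst has finite duration and bounded input, and it keeps the state in a compact subset of $\calE\times\R^n$.

\begin{proposition}\label{propMain}
The rejection problem is solvable if and only if every neighbourhood of $0$ contains a stopping region. In that case, disturbances can be rejected with any accuracy on every stopping region, and on no other region on which $\nabla V$ is bounded.
\end{proposition}

\begin{IEEEproof}
Suppose first that $\nabla V$ is bounded on $\calE$, as it is on every small region, and that rejection on $\calE$ is possible with any accuracy. Fix an initial state and $\epsilon>0$, and apply the corresponding controller against
\begin{equation}
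w=\nabla V+\kappa\bp,\qquad\kappa=1/(1+|\bp|).
\end{equation}
This is a disturbance, and it gives $f=\kappa p$. Along the solution, define $\mu(t)=\exp\int_0^t\kappa$ and a new time by $d\tau=\mu\,dt$. Then $\bar p=p/\mu$ satisfies
\[
\frac{dq}{d\tau}=Y\bar p_1+Z\bar p_2,\qquad
\frac{d\bar p}{d\tau}=Q[\bar p,\bar p]+\operatorname{col}(u/\mu^2,0).
\]
Hence $(q,\bar p)$ is a motion of the free system within $\calE$ from the same initial state. By O.1, $p$ is bounded and $\kappa$ is bounded away from zero, so $\bar p\to0$. By O.2, eventually $|q|\leq\epsilon$. As $\epsilon$ is arbitrary, $\calE$ is a stopping region.

Conversely, suppose that arbitrarily small stopping regions exist. Let $\calE$ be any stopping region and let $\epsilon>0$. Choose a stopping region $\calE'\subset\calE\cap\Ball_\epsilon$ and a closed ball $\mathcal{K}'\subset\calE'\times\R^n$ about the origin, with interior $\mathcal{O}$.

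The controller works in stages $j=1,2,\dots$. Let $(q^j,p^j)$ be the state at the start of stage $j$. Apply Lemma \ref{lemTable} twice with target $\mathcal{O}$: to $\{q^j\}\times\{|p|\leq1\}$ within $\calE$, and to $\mathcal{K}'$ within $\calE'$. Fix a speed $\lambda\geq|p^j|$ that exceeds both values of $\lambda_D$ for $D=j$. Play one burst of the first kind, and then bursts of the second kind in succession. If a burst fails, start stage $j+1$.

No burst fails once $j\geq\sup|w|$, so there is a last stage. That stage lasts forever, since it uses finitely many manoeuvres at one speed. The earlier stages consist of finitely many bursts, so O.1 holds. After the first burst of the last stage, $q$ remains in $\calE'$, which gives O.2.
\end{IEEEproof}

\begin{corollary}
If $G$ is constant and P.2 holds, the rejection problem is not solvable. This includes all systems with constant $M$ and $G$.
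\end{corollary}

\begin{IEEEproof}
Take $G^\perp$ constant. The free system then conserves $p_2$, so there is no stopping region.
\end{IEEEproof}

\begin{remark}
The same construction handles forces bounded by $D(1+|\bp|)$, such as unknown viscous friction in the passive joints. The bound in Lemma \ref{lemTable} becomes $c(D+1)/\lambda$ for $\lambda\geq1$.
\end{remark}

\subsection{Algebraic conditions}

Given a positive semidefinite matrix $\Sigma=\sum_j\sigma_j\sigma_j^\top$, let
\begin{equation}\label{psi}
\psi(\vartheta)=\sqrt2\sum_j\sigma_j\frac{\cos(4j-3)\vartheta-\cos(4j-1)\vartheta}{\sqrt{(4j-3)^2+(4j-1)^2}}.
\end{equation}
Then $\psi$ is even, $\psi(\vartheta+\pi)=-\psi(\vartheta)$, $\psi(0)=\psi'(0)=0$, and the mean of $\psi'\psi'^\top$ is $\Sigma$.

\begin{lemma}\label{lemKick}
For any $a\in\R^m$ and $\Sigma\geq0$, the state $(q,p_1,p_2)$ can be steered arbitrarily close to $(q,a,p_2+B(q)\Sigma)$, with an arbitrarily small excursion of the configuration.
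\end{lemma}

\begin{IEEEproof}
On $[0,\delta]$, choose $u$ so that the actuated momentum is $b(t)=p_1+(a-p_1)t/\delta+\delta^{-1/2}\psi'(2\pi t/\delta)$. As $\delta\to0$, we have $\int|b|=O(\sqrt\delta)$ and $\int bb^\top\to\Sigma$. By \eqref{mecp}, the unactuated momentum stays bounded, the configuration moves by $O(\sqrt\delta)$, and the increment of $p_2$ tends to $B(q)\Sigma$.
\end{IEEEproof}

The velocities produced in this way from rest define the \emph{kinematic system}
\begin{equation}\label{kin}
\dot q=Y(q)a+Z(q)B(q)\Sigma,\qquad a\in\R^m,\quad\Sigma\geq0,
\end{equation}
with bounded measurable controls. A first-order reduction of this type appears in \cite{BressanWang}. Consider the following hypotheses, each required for all small $r>0$:
\begin{itemize}
\item[H.1.] All states in some closed ball $\calN$ about the origin can be steered within $\Ball_r$ exactly to the origin, with uniformly bounded durations, inputs and momenta.
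\item[H.2.] From all points near $0$, system \eqref{kin} can come arbitrarily close to $0$ without leaving $\Ball_r$.
\end{itemize}

\begin{lemma}\label{lemKin}
Assume H.1. If \eqref{kin} can come arbitrarily close to $0$ from every point of a region $\calE$ without leaving it, then $\calE$ is a stopping region. If H.2 also holds, the rejection problem is solvable.
\end{lemma}

\begin{IEEEproof}
Take $\calN$ from H.1 with $\Ball_r\subset\calE$. Let $\mathcal{U}$ be the set of $q$ for which $(q,0)$ can be steered within $\calE$ into the interior of $\calN$. It is open and contains $0$. If $q\in\mathcal{U}$, then $(q,p)$ can be steered to the origin for small $p$ by continuity, and hence for all $p$ by scaling. It remains to show that the relatively closed set $\mathcal{F}=\calE\setminus\mathcal{U}$ is empty.

A free motion within $\calE$ that starts at rest in $\mathcal{F}$ cannot enter $\mathcal{U}$, since it could then be continued to the origin. Let $q\in\mathcal{F}$. By Lemma \ref{lemKick} and continuity, the free motion from $(q,a,B(q)\Sigma)$ with $u=0$ also stays in $\mathcal{F}$ for small times. Its initial velocity is the right-hand side of \eqref{kin}, which is therefore tangent to $\mathcal{F}$.

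A closed set is forward invariant under a Lipschitz vector field that is everywhere tangent to it \cite{Brezis1970}. Hence $\mathcal{F}$ is forward invariant in $\calE$ under \eqref{kin} for piecewise constant controls, and by approximation for all controls. Since \eqref{kin} can enter $\mathcal{U}$ from every point, $\mathcal{F}$ is empty.

Now assume H.2, and let $\calE_r$ be the set of points from which \eqref{kin} can come arbitrarily close to $0$ without leaving $\Ball_r$. It contains a ball $\Ball_\delta$, so it consists exactly of the points from which $\Ball_\delta$ can be reached in $\Ball_r$. It is therefore open and contains every trajectory in $\Ball_r$ that ends in $\Ball_\delta$. By the first part, $\calE_r$ is a stopping region, and Proposition \ref{propMain} applies.
\end{IEEEproof}

Both hypotheses will follow from two conditions on the derivatives of $M$ and $G$ at $0$:
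\begin{itemize}
\item[C.1.] There is $\Sigma\geq0$ with $\operatorname{tr}\Sigma=1$ and $B(0)\Sigma=0$.
\item[C.2.] For one such $\Sigma$, the pair $(AZ_0,AY_0)$ is controllable, where $A$ is the Jacobian of $B(q)\Sigma$ at $q=0$.
\end{itemize}
Condition C.1 is a linear matrix inequality. It holds, for example, if $G$ is constant and $M(-q)=M(q)$. The role of the quadratic form $B(0)$ in local controllability is well known \cite{BulloLewis}.

With $\Sigma$ from C.1, let $\chi(\vartheta)=\int_0^\vartheta B(0)[\psi',\psi']$, which is odd and $\pi$-periodic. For $\eta,\lambda>0$, put $\tau=\lambda t$ and $\vartheta=\tau/\eta$. Define a state $\xi=(\xi_0,\xi_1,\xi_2)$ and an input $v$ by
\begin{subequations}\label{vib}
\begin{align}
q&=\eta(\xi_0+Y_0\psi(\vartheta)),\\
p_1&=\lambda(\psi'(\vartheta)+\eta\xi_1),\quad p_2=\lambda\eta(\xi_2+\chi(\vartheta)),\\
u&=-Q_1[p,p]+\lambda^2(\eta^{-1}\psi''(\vartheta)+\eta v).\label{vibu}
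\end{align}
\end{subequations}

\begin{lemma}\label{lemAvg}
Assume C.1 and C.2. Then the linear system
\begin{equation}\label{avg}
\frac{d\xi_0}{d\tau}=Y_0\xi_1+Z_0\xi_2,\quad
\frac{d\xi_1}{d\tau}=v,\quad
\frac{d\xi_2}{d\tau}=A\xi_0
\end{equation}
is controllable. Fix $\tau_0>0$, and let $v$ be either a signal with a fixed bound or a fixed linear feedback. If $|f|\leq\gamma\eta\lambda^2$ near $q=0$ and $\eta+\gamma$ is small enough, then a solution of \eqref{mecp}, \eqref{vib} starting from $|\xi|\leq1$ stays within $c(\eta+\gamma)$ of the solution of \eqref{avg} over a $\tau$-interval of length $\tau_0$. The constants do not depend on $\lambda$ or the starting time.
\end{lemma}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{proposition}\label{propTest}
The following properties hold:
\begin{enumerate}[(i)]
\item If C.1 fails, the rejection problem is not solvable, even for arbitrarily small constant disturbances.
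\item If C.1 and C.2 hold, then so do H.1 and H.2, and the problem is solvable.
\item Fix $G$ and the value and first derivatives of $M$ at $0$, so that C.1 holds. Then C.2 holds unless the second derivatives of $M$ at $0$ lie in a proper algebraic set.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For $\ell\in\R^s$, write
\[
\ell^\top Q_2(0)[p,p]=\ell^\top B(0)[p_1,p_1]+p_2^\top Cp,
\]
and define $L$ by $L[Y_0\ Z_0]=[0\ I]-C$. Then $\mathcal{J}=(\ell+Lq)^\top p_2$ satisfies, for every input,
\begin{equation}\label{virial}
\begin{split}
\dot{\mathcal{J}}={}&\ell^\top B(0)[p_1,p_1]+|p_2|^2\\
&+(\ell+Lq)^\top f_2+O(|q||p|^2).
\end{split}
\end{equation}

To verify (i), separate $0$ from the compact convex set $\{B(0)\Sigma:\Sigma\geq0,\ \operatorname{tr}\Sigma=1\}$. This gives $\ell$ with $\ell^\top B(0)[a,a]\geq|a|^2$. Let $w$ be any positive multiple of $G^\perp(0)^\top\ell$. By \eqref{virial}, $\dot{\mathcal{J}}\geq c$ while $q$ is in a small ball. No solution with bounded momentum remains in that ball.

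To verify H.1 in (ii), take $f=0$, $\lambda=1$ and $\eta=1/(2\pi k)$ with a large integer $k$. Then $(q,p)=\eta\xi$ at $t=0$ and $t=1$. Choose an input, linear in $(\xi(0),b)$, that takes \eqref{avg} from $\xi(0)$ to $b$ in unit time. For $|\xi(0)|,|b|\leq1$, the true endpoint is $b+e(b)$, where $e$ is continuous and $|e|\leq1$ by Lemma \ref{lemAvg}. Brouwer's theorem gives $b=-e(b)$, so the endpoint can be made zero. Along these motions $q=O(\eta)$, and $u$ and $p$ are uniformly bounded for fixed $\eta$. This proves H.1.

For H.2, fix $\Sigma$ in \eqref{kin}. The linearisation at $0$ is the pair $(Z_0A,Y_0)$. If a left eigenvector $\ell_0$ of $Z_0A$ annihilated $Y_0$, then $\ell_0Z_0\neq0$ would be a left eigenvector of $AZ_0$ annihilating $AY_0$, contrary to C.2. Hence a linear feedback makes $0$ asymptotically stable for \eqref{kin}, which gives H.2. Lemma \ref{lemKin} completes (ii).

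Claim (iii) is proved in the Appendix.
\end{IEEEproof}

With two degrees of freedom, $B$ is a scalar function and no genericity is needed.

\begin{proposition}\label{propTwo}
Let $n=2$, $m=1$, and let $M$, $G$ and $G^\perp$ be analytic. Choose analytic coordinates $(\alpha,\beta)$ centred at $0$ with $\nabla\beta^\top Y=0$ and $\nabla\beta^\top Z>0$. The rejection problem is solvable if and only if $0$ lies in the closure of both
\[
\mathcal{S}_+=\{\beta>0,\ B<0\}\quad\text{and}\quad\mathcal{S}_-=\{\beta<0,\ B>0\}.
\]
\end{proposition}

\begin{IEEEproof}
Along a free motion, $\dot\beta$ has the sign of $p_2$, and $\dot p_2=Bp_1^2+k(t)p_2$ with $k$ continuous. Suppose that $\mathcal{S}_+$ misses a small ball about $0$. A motion in that ball that starts at rest with $\beta>0$ keeps $p_2\geq0$, so $\beta$ never decreases. The ball then contains no stopping region. The argument for $\mathcal{S}_-$ is symmetric.

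Conversely, by the curve selection lemma for semianalytic sets \cite{Lojasiewicz}, each of $\mathcal{S}_\pm$ contains an arc tending to $0$. Hence there are arbitrarily small boxes $\calE=\{|\alpha|<r,\ |\beta|<\delta\}$ in which every nonzero level of $\beta$ meets $\mathcal{S}_+\cup\mathcal{S}_-$. We show that these are stopping regions.

If $p_2\neq0$, the free system can follow any smooth graph $\alpha=\alpha(\beta)$ tangent to its current velocity. Indeed, on the graph $p=\dot\beta\,\omega(\beta)$ with $\omega_2>0$, and the $p_2$ equation reads
\[
\frac{d}{d\beta}(\omega_2\dot\beta)=Q_2[\omega,\omega]\,\dot\beta.
\]
This is linear and homogeneous in $\dot\beta$, so $\dot\beta$ neither vanishes nor escapes. The $p_1$ equation then determines $u$.

From $p_2>0$, follow a graph up to a point of $\mathcal{S}_+$, and make $p_2$ negative by Lemma \ref{lemKick}. Follow another graph down to a point of $\mathcal{S}_-$ as close to $0$ as desired. There, Lemma \ref{lemKick} with $a=0$ and $\Sigma=-p_2/B$ brings the system arbitrarily close to rest. The case $p_2<0$ is symmetric.

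If $p_2=0$, use $u$ to prescribe $\alpha(t)$. The level $\beta$ stays constant until $p_2$ becomes nonzero, after which the previous cases apply. On a level $\beta\neq0$, this can be forced by passing through a point where $B\neq0$ with nonzero speed. On $\beta=0$, prescribe a motion that ends at rest at $\alpha=0$.
\end{IEEEproof}

For example, a ball on a beam has $\beta B\geq0$ about the pivot, because the centrifugal force points outwards. The problem is not solvable there.

\subsection{Control effort}

When a bound on $w$ is available, \eqref{vib} provides a smooth control law. For single-input systems, its effort has the best possible order.

\begin{proposition}\label{propCost}
There are $c,\epsilon_0>0$ such that the following hold for all $D\geq1$ and $0<\epsilon\leq\epsilon_0$:
\begin{enumerate}[(i)]
\item Under C.1 and C.2, a smooth time-periodic feedback keeps $|q|\leq\epsilon$ and $|u|\leq cD/\epsilon^2$ for all $t\geq0$, for the solution starting at the origin and any $|w|\leq D$.
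\item Suppose that the quadratic form $\ell^\top B(0)$ is positive semidefinite for some $\ell\neq0$, as is always the case for $m=1$. Then there is a constant $w$ with $|w|=D$ such that every solution with bounded momentum that remains in $|q|\leq\epsilon$ satisfies
\[
\liminf_{t\to\infty}\frac1t\int_0^t|u|\geq\frac{D}{c\,\epsilon^2}.
\]
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For (i), choose $v=K\xi$ to stabilise \eqref{avg}. Choose $\tau_0$ so that its transition matrix over $\tau_0$ has norm at most $1/2$. By Lemma \ref{lemAvg}, for a fixed small $\gamma$ and all small $\eta$, the bound $|\xi|\leq1$ passes from each multiple of $\tau_0$ to the next, and $\xi$ is uniformly bounded in between. Thus $|q|\leq c_1\eta$ and, by \eqref{vibu}, $|u|\leq c_2\lambda^2/\eta$. Since $|f|\leq c_3D$ near $0$, we may take $\eta=\epsilon/c_1$ and $\lambda^2=c_3D/(\gamma\eta)$.

For (ii), take $w$ in the direction of $G^\perp(0)^\top\ell$. For small $\epsilon$, \eqref{virial} and \eqref{plant} give
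\begin{align*}
\dot{\mathcal{J}}&\geq c_4D-c_5\epsilon|p|^2,\\
\tfrac{d}{dt}(q^\top\bp)&\geq c_6|p|^2-c_7\epsilon(|u|+D).
\end{align*}
Both $\mathcal{J}$ and $q^\top\bp$ are bounded. Hence the lower time average of $|p|^2$ is at least $c_4D/(c_5\epsilon)$, and that of $|u|$ is at least $c_4c_6D/(c_5c_7\epsilon^2)-D$. The last term is absorbed by reducing $\epsilon_0$.
\end{IEEEproof}

\subsection{Integral action}

The preceding controllers keep the plant moving even when this is unnecessary. Under H.1, the bursts can instead be used as a safeguard around the integral controller.

\begin{proposition}\label{propInt}
Assume H.1, and suppose that an energy-shaping feedback with detectable output is given near the origin. Let $\calE$ be a stopping region on which $G$ is bounded, and let $\epsilon>0$. Then there is a controller with both of the following properties:
\begin{enumerate}[(i)]
\item It rejects disturbances on $\calE$ with accuracy $\epsilon$.
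\item If $w=-Gd$ with $d$ constant, it coincides after a finite time with the controller of \cite{Ferguson2017}, and $(q,p)\to0$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Choose $r\leq\epsilon$ with $\Ball_r\subset\calE$, and take $\calN$ from H.1 for $r/2$. Shrink $\calN$ so that the convergence statement of Section \ref{secPrev} applies on it and $H_d>0$ on $\calN\setminus\{0\}$. Fix $h>0$ below the minimum of $H_d$ on the boundary of $\calN$.

A \emph{reset} at speed $\lambda\geq1$ plays the manoeuvre given by H.1 for a scaled state in $\calN$. If $|w|\leq D$ and $\lambda$ is large, Gronwall's inequality bounds the deviation of the scaled state from the free motion by $c(D+1)/\lambda^2$, uniformly over $\calN$. The true final state therefore has norm at most $c(D+1)/\lambda$. For $\lambda$ above a threshold depending on $D$, the scaled state stays in the interior of a fixed compact subset of $\Ball_r\times\R^n$, and the true state ends in $\calN$ with $H_d<h/2$. A reset fails, and is stopped, as soon as either property is violated.

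Use stages as in Proposition \ref{propMain}, with a speed $\lambda\geq\max(1,|p^j|)$ that is sufficient for $D=j$. Stage $j$ begins with a burst that takes the scaled state into the interior of $\calN$, followed by a reset. The integral controller then runs, interrupted by a reset whenever $H_d$ reaches $h$. At such a moment $(q,p)\in\calN$, so also $(q,p/\lambda)\in\calN$. The value of $z$ is preserved across bursts and resets. Any failure starts the next stage, and as before there is a last stage.

The variable $z$ evolves only while $(q,p)\in\calN$. It is bounded, since \eqref{zdyn} is an exponentially stable linear system with bounded input. Hence $u$ is bounded, and the time needed for $H_d$ to rise from $h/2$ to $h$ is bounded below, so resets do not accumulate. After the first reset of the last stage, $q$ remains in $\Ball_r$. This proves (i).

If $w=-Gd$, then $\mathcal{W}\geq0$ does not increase between resets, by \eqref{Wdot}. Every reset of the last stage after the first lowers it by at least $h/2$. So there are finitely many resets. Afterwards $(q,p)$ stays in $\calN$ and converges to the origin.
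\end{IEEEproof}

\section{Cart Pendulum Example}

In this section, we consider a cart of mass $m_0$, driven by a horizontal force, which carries a planar chain of $N$ passive links. Link $i$ is a massless rod of length $l_i$ ending in a point mass $m_i$. The target is the upright chain with the cart at the origin.

With the acceleration $a$ of the cart as input, the free system has the form
\begin{equation}\label{pfl}
\ddot q=\Gamma(q)[\dot q,\dot q]+\hat Y(q)a,
\end{equation}
where $\hat Y$ is a positive multiple of $Y$. Put $X=(\partial\hat Y)\hat Y-\Gamma[\hat Y,\hat Y]$. Differentiating the first line of \eqref{mecp} at $p_2=0$ shows that, modulo $Y$, the vector $ZB$ is a positive multiple of $-X$. Hence \eqref{kin} is equivalent to
\begin{equation}\label{kinX}
\dot q=a\hat Y-\mu X,\qquad a\in\R,\quad\mu\geq0.
\end{equation}

\subsection{One link}

Let $x$ be the position of the cart and $\theta$ the angle from the upward vertical. Then \eqref{pfl} reads $\ddot x=a$, $\ddot\theta=-a\cos\theta/l_1$, and \eqref{kinX} becomes
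\[
\dot x=a,\qquad\dot\theta=-\frac{a}{l_1}\cos\theta+\frac{\mu}{l_1^2}\sin\theta\cos\theta.
\]
Thus $B(0)=0$ and $AY_0\neq0$, so C.1 and C.2 hold. By Proposition \ref{propCost}, the required force has order $D/\epsilon^2$.

On $\calE=\{|\theta|<\pi/2\}$, the function $\beta=x+l_1\operatorname{artanh}(\sin\theta)$ satisfies $\dot\beta=\mu\sin\theta/l_1$. With $\mu=0$, move $\theta$ to a value whose sign is opposite to that of $\beta$. Hold it there with $\mu=1$ until $\beta=0$, and then return it to zero with $\mu=0$. By Lemma \ref{lemKin}, $\calE$ is a stopping region. One controller therefore keeps the pendulum above the horizontal, from any state there, and achieves a prescribed accuracy against all bounded forces and torques. The partially linearised model used in \cite{Acosta2005,Ferguson2017} has the same free motions, so Proposition \ref{propInt} applies to that design.

\subsection{Any number of links}

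Here we verify H.1 and H.2 directly, using the following theorem on odd systems \cite{Brunovsky1976,Sussmann1987}. Let $F_0$ and $F_1$ be analytic vector fields with $F_0(-x)=-F_0(x)$ and $F_1(-x)=F_1(x)$, whose Lie algebra has full rank at $0$. Then, for every $t>0$, the system $\dot x=F_0+aF_1$ with $|a|\leq1$ can be driven to $0$ within time $t$ from all points of a neighbourhood of $0$. This is \cite[Theorem 7.3]{Sussmann1987} in reversed time, as all brackets with an even number of factors $F_1$ vanish at $0$.

\begin{proposition}\label{propChain}
For every $N\geq1$ and all positive masses and lengths, H.1 and H.2 hold, and the rejection problem is solvable.
\end{proposition}

\begin{IEEEproof}
Use as coordinates the horizontal positions $q_0,\dots,q_N$ of the masses. By reflection symmetry, $\Gamma$ and $X$ are odd in $q$ and $\hat Y$ is even. It therefore suffices to check the Lie rank of \eqref{pfl}, and of \eqref{kinX} with $\mu=1$.

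Let $F_0$ and $F_1$ be the drift and input fields of \eqref{pfl}. For a vector field $W(q)$, the Lie bracket $[F_0,(0,W)]$ equals $(-W,0)$ at rest. Also $[F_1,[F_0,(0,W)]]=(0,\mathcal{D}_+W)$, where
\[
\mathcal{D}_+W=(\partial W)\hat Y+(\partial\hat Y)W-2\Gamma[\hat Y,W].
\]
Note that $\mathcal{D}_+\hat Y=2X$. Let $\mathcal{D}_-W=(\partial W)\hat Y-(\partial\hat Y)W$ be the Lie bracket with $\hat Y$. Both rank conditions follow if, for each sign, $\hat Y$ and the fields $\mathcal{D}_\pm^kX$, $k\geq0$, span $\R^{N+1}$ at $0$.

The height of mass $j$ is $h_j=\sum_{i\leq j}(l_i^2-(q_i-q_{i-1})^2)^{1/2}$. With $\theta_i$ the angle of link $i$, the unactuated free equations are
\[
m_i\ddot q_i=\tan\theta_i\sum_{j\geq i}m_j\ddot h_j-\tan\theta_{i+1}\sum_{j>i}m_j\ddot h_j.
\]
Substitute $q_i=\eta^{2i+1}x_i$ and rescale $a$ by $\eta$, which does not affect the spanning conditions. Then
\begin{align*}
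\tan\theta_i&=-\eta^{2i-1}\big(x_{i-1}/l_i+O(\eta^2)\big),\\
h_j&=\text{const}-\eta^2\big(x_0^2/(2l_1)+O(\eta^2)\big).
\end{align*}
After division by $\eta^{2i+1}$, the equations are analytic in $\eta$ at $0$. At $\eta=0$ they read
\begin{equation}\label{limit}
\ddot x_0=a,\qquad\ddot x_i=k_ix_{i-1}\frac{d^2}{dt^2}(x_0^2),
\end{equation}
with $k_i=\sum_{j\geq i}m_j/(2m_il_1l_i)>0$. Spanning is an open condition, so it is enough to check it for \eqref{limit}.

Write $E=(k_ix_{i-1})_{i=1}^N=bx_0+\Lambda\operatorname{col}(x_1,\dots,x_N)$. The vectors $b,\Lambda b,\dots,\Lambda^{N-1}b$ form a basis of $\R^N$. For \eqref{limit}, $\hat Y=(1,2x_0E)$ and $\Gamma[\dot x,\dot x]=(0,2\dot x_0^2E)$. Parametrise the integral curve of $\hat Y$ through $0$ by $\sigma=x_0$. Along it,
\[
E'=b+2\sigma\Lambda E,\qquad E(0)=0,\qquad X=(0,2\sigma E'),
\]
and $\mathcal{D}_\pm(0,W)=(0,W'\pm2\sigma\Lambda W)$. Consequently, $\mathcal{D}_\pm^kX(0)$ is the $k$th derivative at $\sigma=0$ of $(0,2\sigma\phi_\pm)$, where
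\[
\phi_\pm=e^{\pm\sigma^2\Lambda}E'=\sum_{i=0}^{N-1}\nu_i^\pm\sigma^{2i}\Lambda^ib.
\]
All $\nu_i^+$ are positive, because the series for $E$ has positive coefficients. For the other sign,
\[
\phi_-=e^{-\sigma^2\Lambda}b+2\sigma\Lambda\int_0^\sigma e^{-r^2\Lambda}b\,dr.
\]
So $\phi_-(0)=b$ and $\phi_-''=2\Lambda e^{-\sigma^2\Lambda}b$, and no $\nu_i^-$ vanishes. Both spanning conditions hold, and Lemma \ref{lemKin} completes the proof.
\end{IEEEproof}

\section{Conclusions}

In this paper, the underactuated mechanical systems that can be held arbitrarily close to a configuration against all bounded force disturbances were characterised, for a known model with state feedback and unconstrained inputs. The answer does not depend on the potential energy. It was made explicit for generic systems, for analytic systems with two degrees of freedom, and for point-mass pendulum chains on a cart. The controllers that need no disturbance bound are switched and rely on manoeuvres selected by compactness, so they establish existence rather than a practical design. In the generic solvable case, an explicit smooth law was given for a known bound. Its effort is large, but for a single input no controller improves on its order.

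\appendix

\textit{Proof of Lemma \ref{lemAvg}:}
Suppose that \eqref{avg} is not controllable. Then it has a left eigenvector $(\ell_0,0,\ell_2)$, with eigenvalue $\mu$, so that
\[
\ell_2A=\mu\ell_0,\qquad\ell_0Y_0=0,\qquad\ell_0Z_0=\mu\ell_2.
\]
Since $[Y_0\ Z_0]$ is invertible, $\ell_2\neq0$. But $\ell_2AY_0=0$ and $\ell_2AZ_0=\mu^2\ell_2$, contrary to C.2.

Let $Y^{(1)}$ and $B^{(1)}$ be the derivatives of $Y$ and $B$ at $0$ in the direction $\xi_0+Y_0\psi$. Substitute \eqref{vib} into \eqref{mecp} and use $\chi'=B(0)[\psi',\psi']$. Up to errors $O(\eta+\gamma)$, uniform for bounded $\xi$, this gives
\begin{align*}
d\xi_0/d\tau&=Y_0\xi_1+Z_0(\xi_2+\chi)+Y^{(1)}\psi',\\
d\xi_1/d\tau&=v,\\
d\xi_2/d\tau&=B^{(1)}[\psi',\psi']+2Q_2(0)[(\psi',0),(\xi_1,\xi_2+\chi)].
\end{align*}
The functions $\chi$, $\psi'$ and $\psi_i\psi_j'$ are odd. The functions $\psi_i\psi_j'\psi_k'$ and $\psi_i'\chi_j$ change sign under $\vartheta\mapsto\vartheta+\pi$. All of them have zero mean. Hence the right-hand side is that of \eqref{avg} plus a term $g(\xi,\vartheta)$ that is affine in $\xi$ and periodic in $\vartheta$ with zero mean.

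Its primitive $\hat g=\int_0^\vartheta g$ is periodic. While $\xi$ stays in a fixed ball, $\xi-\eta\hat g(\xi,\tau/\eta)$ satisfies \eqref{avg} up to an error $O(\eta+\gamma)$. Choose the ball to contain a unit neighbourhood of all the solutions of \eqref{avg} in question. Gronwall's inequality gives the stated estimate, and shows that $\xi$ does not leave the ball when $\eta+\gamma$ is small. \hfill$\blacksquare$

\medskip
\textit{Proof of Proposition \ref{propTest}(iii):}
Fix $\Sigma$ from C.1. The matrix $A$ is affine in the second derivatives of $M$ at $0$, while $Y_0$ and $Z_0$ are fixed. Uncontrollability is therefore an algebraic condition, and it suffices to find one controllable case.

Let $U=G^\perp(0)^\top$. By \eqref{Qdef}, adding $(q^\top Sq)I$ to $M^{-1}$ near $0$, with $S$ symmetric, changes $A$ by $-\kappa U^\top S$. Here $\kappa=\operatorname{tr}(G\Sigma G^\top)|_{q=0}>0$. Controllability is open and is unchanged by rescaling $A$. By taking a large multiple of $S$, it is enough to make $(U^\top SZ_0,U^\top SY_0)$ controllable.

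Since $U^\top M(0)Y_0=0$, the columns of $U$ and $Y_0$ form a basis. Since $U^\top M(0)Z_0=I$, we have $Z_0=UP+Y_0F$ for some $F$, with $P=(U^\top M(0)U)^{-1}>0$. The symmetric block $S_2=U^\top SU$ and the block $S_1=U^\top SY_0$ can be chosen freely. The pair is $(S_2P+S_1F,S_1)$, which is feedback equivalent to $(S_2P,S_1)$. Take $S_2=P^{-1/2}\operatorname{diag}(1,\dots,s)P^{-1/2}$, and let every column of $S_1$ be $P^{-1/2}\operatorname{col}(1,\dots,1)$. This pair is controllable. \hfill$\blacksquare$

\end{document}
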